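\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\hmu}{\wh\mu_{N,m}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The critical order of the Hodges--Lehmann half-space median without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an elliptically symmetric sample of size $N$, Minsker and Yao showed that Tukey's median of the means of all $m$-element subsamples has the same normal limit as the sample mean, however slowly $m$ tends to infinity. We determine how much of this survives without symmetry.

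We work in fixed dimension $d$, with $m=o(N/\log^4N)$, and with laws that have $p>2$ moments and a polynomially decaying characteristic function. The normal limit, centered at the population version of the estimator, holds uniformly when $m\gg N^{\gamma}$, where $\gamma=2/(3p-4)$ for $p\le3$, $\gamma=2/(p+2)$ for $3\le p\le6$, and $\gamma=1/4$ for $p\ge6$. For $d\ge5$ none of these exponents can be lowered, even among laws for which the estimator is exactly unbiased. The unfavorable law may depend on $N$, but it need not when $p<3$ or $p\ge6$. In particular, one smooth log-concave perturbation of the Gaussian law produces an inflated variance when $1\ll m\ll N^{1/4}$, and a non-normal limit when $m\sim cN^{1/4}$.
\end{abstract}

\section{Introduction}

A median can be made more efficient by applying it to averages of observations. This idea of \citet{hodges1963} extends to several dimensions through the half-space depth of \citet{tukey1975}. Let $X,X_1,\ldots,X_N$ be i.i.d.\ vectors in $\R^d$ with law $P$, and write $\bar X_J$ for the average of $X_j$, $j\in J$. The estimator of order $m$ is
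\[
\hmu\in\arg\max_{z\in\R^d}\ \inf_{u\in S^{d-1}}\binom Nm^{-1}\sum_{|J|=m}I\{\ip{\bar X_J-z}{u}\ge0\},
\]
where the barycenter is taken if there are several maximizers. Its population version $\mu_m$ is Tukey's median of the law of $(X_1+\cdots+X_m)/m$.

\citet{minskeryao} introduced this estimator and studied it for elliptically symmetric laws with mean $\mu$, covariance $\Sigma$ and a polynomially decaying characteristic function. Their Theorem~3 gives sub-Gaussian deviation bounds. Their Theorem~4 states that, for fixed $d$,
\begin{equation}\label{eq:MY}
\sqrt N(\hmu-\mu)\xrightarrow{d}\mathcal N(0,\Sigma)\qquad\text{if } m\to\infty\text{ and } m^2\le cN .
\end{equation}
They ask for an extension of their results to a wider family of laws with finite covariance.

One obstacle is familiar: under skewness $\mu_m\neq\mu$. In dimension one it is the only obstacle. Following work of \citet{diciccio2022} on Gaussian samples, \citet[Corollary~3.1 and Remark~2]{minsker2023} proved asymptotic normality when the bias is negligible, and noted that otherwise it holds after recentering. Since subsample means are nearly Gaussian, one may expect the same in $\R^d$. We show that this is false. The order must exceed a specific power of $N$ even when there is no bias at all.

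Other related work concerns different questions. For $m=1$, limit laws under symmetry or non-degeneracy assumptions are due to \citet{nolan1999}, \citet{baihe1999} and \citet{masse2002}. \citet{brunel2019} obtains the rate $N^{-1/2}$ for depth regions below the maximal depth. \citet{jiaozhu} construct smooth convex bodies with only three depth-realizing hyperplanes through Tukey's median. \citet{chen2023} prove lower bounds for all affine equivariant estimators; these describe the dependence on the dimension and the confidence level, and are of order $N^{-1/2}$ when both are fixed. We know of no earlier lower bound on the growth of $m$ that persists after recentering.

\subsection{Preview of the main results}

Suppose that $X$ has $p>2$ moments and a polynomially decaying characteristic function, and put
\begin{equation}\label{eq:kappa}
\kappa=\kappa(p)=(p\wedge3)+\frac{p\wedge6}{2}-2=
\begin{cases}(3p-4)/2,&2<p\le3,\\ (p+2)/2,&3\le p\le6,\\ 4,&p\ge6.\end{cases}
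\end{equation}
For fixed $d$ and $1\ll m\ll N/\log^4N$, Theorem~\ref{th:upper} gives
\[
\hmu-\mu_m=\bar X_N-\mu+O_P\big((Nm^\kappa)^{-1/4}\big)+o_P(N^{-1/2}).
\]
The new term is negligible when $m\gg N^{1/\kappa}$. Our main results show that it is really present when $d\ge5$. Theorem~\ref{th:fixed} computes it for fixed log-concave laws, where it is a clipped normal variable. Theorem~\ref{th:lower} shows that its order is the right one in the worst case, for every $p>2$ and every sequence with $1\ll m=O(N^{1/\kappa})$.

Here is an informal explanation for light tails. The median of an average of $m$ standardized terms differs from its mean by about $-1/(6m)$ times the skewness \citep{hall1980}. If $\wh K(u)$ is the sample skewness in direction $u$, this suggests that, for isotropic $X$,
\[
\hmu-\bar X_N\approx\frac1{6m}\arg\min_\eta\max_{\|u\|=1}\big[\wh K(u)+\ip u\eta\big].
\]
Under symmetry $\wh K$ is of order $N^{-1/2}$, and so is the minimizer. Otherwise $\wh K$ is a perturbation of size $N^{-1/2}$ of a cubic form, and the solution of a min--max problem can move by the square root of a perturbation \citep[see][]{bonnans2000}. This gives $N^{-1/4}/m$. To make it happen, we arrange for the maximum to be attained at six directions that nearly lie in a four-dimensional subspace. For a fixed law, their small distance from that subspace comes from a later term of the Edgeworth expansion.

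Section~\ref{sec:upper} states the upper bound and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendices.

\subsection{Notation}

The dimension $d$ is fixed. For $p>2$ and $L\ge2$, let $\mathcal P_d(p,L)$ be the class of laws on $\R^d$ with
\[
\E X=0,\quad \cov(X)=I_d,\quad \E\|X\|^p\le L,\quad |\E e^{i\ip wX}|\le(1+\|w\|^2)^{-1/L}\quad(w\in\R^d).
\]
The normalization costs nothing, by affine equivariance. An isotropic law whose characteristic function is $O(\|w\|^{-\alpha})$ for some $\alpha>0$ satisfies the last condition for some $L$.

Limits are taken as $N\to\infty$. Unless stated otherwise, $P$ may vary with $N$ within one class $\mathcal P_d(p,L)$. We always assume that
\begin{equation}\label{eq:standing}
m=m(N)\to\infty,\qquad m\log^4N=o(N).
\end{equation}
Constants $c,C>0$ do not depend on $N$ and may change from line to line. We write $a_N\ll b_N$ if $a_N/b_N\to0$, and $a_N\asymp b_N$ if the ratio stays between two positive constants. The empirical measure is $P_N$ and the sample mean is $\bar X_N$. The standard normal density and tail function are $\varphi$ and $\bar\Phi$. The coordinates of $X$ are $X^{(j)}=\ip X{e_j}$. Finally,
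\[
M_j=\E\|X\|^j,\qquad K(u)=\E\ip uX^3,\qquad \clip(x;t)=(-t)\vee(x\wedge t).
\]

\section{Asymptotic normality without symmetry}\label{sec:upper}

\begin{theorem}\label{th:upper}
Assume \eqref{eq:standing}. For every sequence of laws in $\mathcal P_d(p,L)$,
\[
\hmu-\mu_m=\bar X_N+O_P\big((Nm^{\kappa})^{-1/4}\big)+o_P(N^{-1/2}),
\]
and $\|\mu_m\|=O(m^{-((p\wedge3)-1)/2})$. In particular, $\sqrt N(\hmu-\mu_m)\xrightarrow{d}\mathcal N(0,I_d)$ if $m\gg N^{1/\kappa}$.
\end{theorem}

\begin{remark}
The bound on $\|\mu_m\|$ is $o(N^{-1/2})$ when $m\gg N^{1/((p\wedge3)-1)}$. This is a strictly stronger requirement than $m\gg N^{1/\kappa}$. With six moments the two requirements are $m\gg N^{1/2}$ and $m\gg N^{1/4}$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $d\ge5$. Every law that we construct is invariant under a finite group of orthogonal maps whose only common fixed point is $0$. Consequently
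\[
\mu_m=\E\hmu=\E X=0\qquad\text{for all } m\le N,
\]
and bias plays no role. The failure of \eqref{eq:MY} occurs in the fifth coordinate, so we put
\[
\Delta_N=\ip{\hmu-\bar X_N}{e_5}.
\]
We begin with laws that do not depend on $N$ or $m$.

\begin{theorem}\label{th:fixed}
Let $d\ge5$, let $r\ge1$ be an integer, and let $\sigma_0>0$. There are constants $\sigma\ge\sigma_0$ and $c_0>0$ and a centered isotropic law $P$ on $\R^d$ with the following properties. Its density is smooth, log-concave and equal to the standard normal density outside the unit ball, and $\mu_m=0$ for all $m$. Whenever $m\to\infty$ and $m=O(N^{1/4})$,
\[
\Delta_N=\clip\Big(\frac{\sigma m^{r-1}}{\sqrt N}\,\xi_N;\ \frac{c_0}{m^{r+1}}\Big)+o_P\Big(\frac{m^{r-1}}{\sqrt N}\wedge\frac1{mN^{1/4}}\Big),
\]
where $(\sqrt N\ip{\bar X_N}{e_5},\xi_N)$ converges in distribution to a pair $(Z,\xi)$ of independent standard normal variables.
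\end{theorem}

\noindent We record two consequences.
\begin{enumerate}
\item[(i)] Let $r=1$, $m\to\infty$ and $\sqrt N/m^2\to\lambda\in(0,\infty]$. Then
\[
\sqrt N\ip{\hmu}{e_5}\xrightarrow{d}Z+\clip(\sigma\xi;c_0\lambda).
\]
For $m\ll N^{1/4}$ the limit is $\mathcal N(0,1+\sigma^2)$, and $\sigma$ can be as large as we please. For finite $\lambda$ the limit is not normal, by Cram\'er's decomposition theorem. For $N^{1/4}\ll m\ll N/\log^4N$ it is $\mathcal N(0,1)$, by Theorem~\ref{th:upper}. Thus a single law goes through the whole transition.
\item[(ii)] Let $r\ge2$. For $1\ll m\ll N^{1/(4r)}$ we have $m^{1-r}\sqrt N\ip{\hmu}{e_5}\xrightarrow{d}\mathcal N(0,\sigma^2)$, so more averaging makes the estimator worse. For $m\asymp N^{1/(4r)}$ the error is of exact order $N^{-1/4}/m$, which is the bound of Theorem~\ref{th:upper}. Hence the deviation inequality of \citet[Theorem~3]{minskeryao} fails for this law, whatever constant replaces their factor $2$.
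\end{enumerate}

Heavier tails raise the threshold, by exactly the amount in \eqref{eq:kappa}.

\begin{theorem}\label{th:lower}
Let $d\ge5$ and $p>2$. There is $L=L(d,p)$ such that the following statements hold for every sequence $m\to\infty$ with $m^\kappa=O(N)$.

\noindent\textbf{(a)} For every positive sequence $\omega_N\to0$ there are laws $P^{(N)}\in\mathcal P_d(p,L)$ with $\mu_m=0$, and numbers $\delta_N\gg\omega_N(Nm^\kappa)^{-1/4}$, such that $\Delta_N/\delta_N\xrightarrow{d}\mathcal N(0,1)$.

\noindent\textbf{(b)} If $m\ll N^{1/\kappa}$, these laws can be chosen so that
\begin{equation}\label{eq:nontight}
\sup_{z\in\R^d}\mathbb P\big(\sqrt N\|\hmu-z\|\le t\big)\to0\qquad\text{for every }t>0 .
\end{equation}

\noindent\textbf{(c)} If $m\ll N^{1/\kappa}$ and $p<3$, there is a single law in $\mathcal P_d(p,L)$, with $\mu_m=0$ for all $m$, for which \eqref{eq:nontight} holds along a subsequence.
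\end{theorem}

\begin{remark}
For $p<8/3$ we have $\kappa<2$. So for \emph{every} sequence $m$ allowed in \eqref{eq:MY}, part (c) gives a law that satisfies all the hypotheses of \eqref{eq:MY} except elliptical symmetry, and for which no centering makes $\hmu$ $\sqrt N$-consistent.
\end{remark}

\section{Conclusion and discussion}

In dimension $d\ge5$, the critical order for uniform asymptotic normality of $\hmu$ under $p$ moments is $N^{1/\kappa(p)}$. Neither smoothness, nor log-concavity, nor absence of bias brings it below $N^{1/4}$. We leave two questions open. The first is the critical order for $d=2,3,4$, where we only have the upper bound. The second is whether, for $3\le p<6$, the exponent $1/\kappa(p)$ is attained by a law that does not depend on $N$.

\appendix

\section{Technical background}

We use two known inequalities. The first is the bounded case of a theorem on U-statistics of growing order.

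\begin{lemma}[{\citealp[Theorem~1.1]{ritzwoller}}]\label{lem:RS}
Let $h_1,\ldots,h_n$ be symmetric kernels of order $m$ bounded by $1$. Let $U(h_j)$ be their U-statistics and $h_j^{(1)}(x)=\E h_j(x,X_2,\ldots,X_m)-\E h_j$. There are absolute constants $c,C$ such that, if $m\log(nN)\le cN$, then with probability at least $1-C/(nN)$
\[
\max_{j\le n}\big|U(h_j)-\E h_j-mP_Nh_j^{(1)}\big|\le C\frac mN\log^2(nN).
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorems~2.7.11 and 2.14.2]{vdvw}}]\label{lem:max}
Let $\{f_t\}$ be indexed by a subset of the ball of radius $2$ in $\R^n$. If $|f_t|\le F$ and $|f_t-f_{t'}|\le F\|t-t'\|$ for all $t,t'$, then $\E\sup_t|(P_N-P)f_t|\le C_n\|F\|_{L_2(P)}/\sqrt N$.
\end{lemma}

\section{Proofs of the main results}

For $u\in S^{d-1}$ and $s\in\R$ define
\[
G(u,s)=\mathbb P\Big(\frac1{\sqrt m}\sum_{i=1}^m\ip u{X_i}\ge s\Big),\qquad
\wh G(u,s)=\binom Nm^{-1}\sum_{|J|=m}I\{\sqrt m\ip u{\bar X_J}\ge s\}.
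\]
Define $\wt G$ like $G$, with the same factor $m^{-1/2}$ but with $m-1$ summands. Subscripts $s$ denote derivatives in $s$. Put
\[
D(y)=\inf_uG(u,\ip uy),\qquad \wh D(y)=\inf_u\wh G\big(u,\ip u{y+\sqrt m\bar X_N}\big).
\]
Then $y_*=\sqrt m\,\mu_m$ maximizes $D$, and $\wh y=\sqrt m(\hmu-\bar X_N)$ maximizes $\wh D$.

\subsection{The population depth}

Let $\|F\|_*$ be the largest of the sup-norms on $S^{d-1}\times\R$ of the derivatives of $F$ of order at most $2$ in $u$ (along the sphere) and at most $5$ in $s$. Put $A_p=m^{1-(p\wedge3)/2}$. We need an Edgeworth expansion that can be differentiated with respect to the direction. The Fourier argument is classical \citep[cf.][]{bhattacharya}.

\begin{lemma}\label{lem:edge}
Let $F\in\{G,\wt G\}$. For all large $m$, uniformly over $\mathcal P_d(p,L)$, the derivatives above exist and are continuous, and $\|F-\bar\Phi(s)\|_*\le CA_p$. If $M_4<\infty$, then also
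\begin{equation}\label{eq:edge}
\Big\|F-\bar\Phi(s)+\frac{K(u)}{6\sqrt m}(1-s^2)\varphi(s)\Big\|_*\le\frac{CM_4}{m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(w)=\E e^{i\ip wX/\sqrt m}$, $\gamma(w)=e^{-\|w\|^2/(2m)}$, $\delta=\chi-\gamma$ and $n\in\{m-1,m\}$. Below, $\alpha$ is a multi-index with $|\alpha|\le2$. The functions $\chi$ and $\gamma$ are bounded in modulus by $(1+\|w\|^2/m)^{-1/L}$, their first derivatives by $\|w\|/m$, and their second derivatives by $1/m$. Moreover, $(1+x/m)^m$ increases with $m$ for $x\ge0$. Hence, for each fixed $Q$, all large $m$, and $m-3\le j+l\le m$,
\begin{equation}\label{eq:prod}
|\partial^\alpha(\chi^j\gamma^l)|\le C(1+\|w\|)^2\Big(1+\frac{\|w\|^2}m\Big)^{-(m-5)/L}\le C_Q(1+\|w\|)^{-Q}.
\end{equation}
The moments of $X$ of order at most two are Gaussian. For $2<q\le3$, Taylor's formula therefore gives
\[
|\partial^\alpha\delta|\le\frac{CM_q}{m^{q/2}}(1+\|w\|)^3,\qquad
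\Big|\partial^\alpha\Big(\delta+\frac{iK}{6m^{3/2}}\Big)\Big|\le\frac{CM_4}{m^2}(1+\|w\|)^4 .
\]
Say that a function $g$ has size $B$ if $g(0)=0$ and $|\partial^\alpha g|\le CB(1+\|w\|)^{-10}$. We use the identities
\begin{align*}
\chi^n-\gamma^n&=\delta\sum_{j=0}^{n-1}\chi^j\gamma^{n-1-j},\\
\chi^n-\gamma^n-n\delta\gamma^{n-1}&=\delta^2\sum_{j=0}^{n-2}(n-1-j)\chi^j\gamma^{n-2-j}.
\end{align*}
The differences $\gamma^{m-1}-\gamma^m$ and $\gamma^{m-2}-\gamma^m$ have size $1/m$, also after multiplication by a fixed polynomial. The first identity, with $q=p\wedge3$, shows that $\chi^n-\gamma^m$ has size $A_p$. The second, with $q=3$ and $M_3^2\le dM_4$, shows that $\chi^n-\gamma^m(1-iK/(6\sqrt m))$ has size $M_4/m$.

Now apply the inversion formula
\begin{equation}\label{eq:inv}
F(u,s)=\frac12+\frac1{2\pi}\int_\R\operatorname{Im}\big(e^{-its}\chi(tu)^n\big)\frac{dt}t .
\end{equation}
A function $g$ of size $B$ in place of $\chi^n$ contributes at most $CB$ to the $\|\cdot\|_*$-norm of the integral. Indeed, every derivative in $u$ or $s$ produces a factor $t$, and $|g(tu)|\le CB|t|$ handles the undifferentiated integral near $t=0$. The functions $\gamma^m$ and $-iK\gamma^m/(6\sqrt m)$ produce the two main terms in \eqref{eq:edge}.
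\end{proof}

The next lemma bounds the flatness of the depth near its maximum. Its first step is the usual optimality condition for a deepest point \citep[cf.][]{donoho1992}.

\begin{lemma}\label{lem:growth}
Suppose that $\|G-\bar\Phi\|_*\le A$, where $A>0$ is small enough. Then $y_*$ is the only maximizer of $D$, $\|y_*\|\le CA$, and
\[
D(y_*+h)\le D(y_*)-c\min\big(\|h\|,\|h\|^2/A\big)\qquad\text{for }\|h\|\le1 .
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:crude}
D(0)\ge\tfrac12-A,\qquad D(y)\le\bar\Phi(\|y\|)+A .
\end{equation}
So every maximizer has norm at most $CA$. Also $G_s\le-c$ for $|s|\le2$. Write $H(u,y)=G(u,\ip uy)$ and $e=h/\|h\|$.

Some minimizer $u_0$ of $H(\cdot,y_*)$ satisfies $\ip{u_0}e\ge0$. Otherwise, for small $t>0$, we would have $H(u,y_*+te)>D(y_*)$ for all $u$: by compactness when $\ip ue\ge0$, and by strict monotonicity in $s$ when $\ip ue<0$. This would contradict the maximality of $y_*$.

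Let $0<t\le1$. Moving from $u_0$ towards $e$, we find a unit vector $u$ within geodesic distance $t$ of $u_0$ with $\ip ue\ge\sin t$. Because $\|y_*\|\le CA$, the second derivative of $H(\cdot,y_*)$ along any great circle is at most $CA$. Its first derivative vanishes at $u_0$. Thus
\[
D(y_*+h)\le H(u,y_*+h)\le D(y_*)+CAt^2-c\|h\|t .
\]
Take $t=c'\min(1,\|h\|/A)$ with $c'$ small. Uniqueness follows from the resulting inequality.
\end{proof}

\subsection{Linearization of the empirical depth}

By the representation of \citet{hoeffding1963}, $\wh G$ is an average of empirical measures of half-spaces, each based on $\lfloor N/m\rfloor$ independent block means. Jensen's inequality and the maximal inequality for VC classes give $\sup_{u,s}|\wh G-G|=O_P(\sqrt{m/N})$. If $\|G-\bar\Phi\|_*\le A\to0$, this and \eqref{eq:crude} imply
\begin{equation}\label{eq:local}
\|\wh y\|=O_P\big(A+\sqrt{m/N}\big).
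\end{equation}

For $x\in\R^d$ write $a=\ip ux/\sqrt m$ and $b=\|x\|/\sqrt m$. Define
\[
f_{u,s}(x)=\wt G(u,s-a)-\wt G(u,s)+aG_s(u,s),\qquad E_N(u,s)=m(P_N-P)f_{u,s}.
\]
Since $G(u,s)=\E\wt G(u,s-\ip uX/\sqrt m)$, Taylor's formula gives, uniformly in $(u,s)$,
\begin{equation}\label{eq:GGt}
G_s-\wt G_s=O(1/m),\qquad G_s-\wt G_s=\frac{\wt G_{sss}}{2m}+O(M_3m^{-3/2}).
\end{equation}

\begin{lemma}\label{lem:lin}
\textbf{(a)} Uniformly in $u$ and $|s|\le1/2$,
\[
\wh G\big(u,s+\sqrt m\ip u{\bar X_N}\big)=G(u,s)+E_N(u,s)+O_P\Big(\frac mN\log^2N\Big).
\]
\textbf{(b)} If $B=O(A_p+\sqrt{m/N})$, then
\[
\sup_{u,\,|s|\le B}|E_N(u,s)|=O_P\big(N^{-1/2}m^{1-(p\wedge6)/4}+m/N\big).
\]
\end{lemma}

\begin{proof}
(a) The H\'ajek projection of $\wh G-G$ is
\[
\Pi(u,s)=m(P_N-P)\big[\wt G(u,s-a)-\wt G(u,s)\big].
\]
Take an $N^{-4}$-net of the sphere and a grid of mesh $N^{-2}$ in $[-2,2]$. Their product has polynomially many points, so on it Lemma~\ref{lem:RS} gives
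\begin{equation}\label{eq:hajek}
\wh G=G+\Pi+O_P\big(mN^{-1}\log^2N\big).
\end{equation}
With probability at least $1-d/N$ we have $\max_i\|X_i\|\le N$. On this event let $|s|\le1$, let $u'$ be a net point nearest to $u$, and let $s_\pm$ be grid points with $N^{-2}\le\pm(s_\pm-s)\le2N^{-2}$. Then $\wh G(u',s_+)\le\wh G(u,s)\le\wh G(u',s_-)$. The function $G+\Pi$ is $Cm$-Lipschitz in $s$ and $CmN$-Lipschitz in $u$, so it varies by $O(m/N^2)$ among these three points. Hence \eqref{eq:hajek} holds uniformly in $u$ and $|s|\le1$.

Put $\zeta=\sqrt m\ip u{\bar X_N}$, which is $O_P(\sqrt{m/N})$ uniformly in $u$. Lemma~\ref{lem:max} with $F=Cb$ gives $\sup_{u,|s|\le1}|\Pi_s|=O_P(\sqrt{m/N})$. Therefore
\[
(G+\Pi)(u,s+\zeta)=G(u,s)+\zeta G_s(u,s)+\Pi(u,s)+O_P(m/N).
\]
It remains to note that $\zeta G_s+\Pi=E_N$.

(b) We may assume that $p\le6$ and $B\ge A_p$. Write $f_{u,s}=a(G_s-\wt G_s)+\rho_{u,s}$, where
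\[
\rho_{u,s}=\wt G(u,s-a)-\wt G(u,s)+a\wt G_s(u,s)=a^2\int_0^1(1-t)\wt G_{ss}(u,s-ta)\,dt .
\]
By \eqref{eq:GGt}, the first term contributes $O_P((mN)^{-1/2})$, which is within the claimed bound. Lemma~\ref{lem:edge} gives $|\wt G_{ss}(u,s')|\le C(A_p+|s'|)$ and $\|\nabla_u\wt G_{ss}\|\le CA_p$. So $\rho_{u,s}$ and its gradient in the parameter $(u,s/B)$ are bounded by $C(Bb^2+b^3)$ if $b\le1$, and by $Cb$ if $b\ge1$. Lemma~\ref{lem:max} applies with $F=CB(b\wedge b^2)+C(b\wedge b^3)$. Since $b^2\wedge b^4\le b^{p\wedge4}$ and $b^2\wedge b^6\le b^p$,
\[
\|F\|_{L_2(P)}\le CBm^{-(p\wedge4)/4}+Cm^{-p/4}\le Cm^{-p/4}+CN^{-1/2}.
\]
Here we used $A_pm^{-(p\wedge4)/4}\le m^{-p/4}$. Multiplying by $m/\sqrt N$ proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Lemmas~\ref{lem:edge} and \ref{lem:growth} give $\|y_*\|\le CA_p$, which is the bound on $\mu_m$. Put
\[
\eps_1=N^{-1/2}m^{1-(p\wedge6)/4},\qquad \eps_2=mN^{-1}\log^2N .
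\]
By \eqref{eq:local} and Lemma~\ref{lem:lin}, $|\wh D-D|=O_P(\eps_1+\eps_2)$ at both $\wh y$ and $y_*$. Hence $D(y_*)-D(\wh y)=O_P(\eps_1+\eps_2)$. Lemma~\ref{lem:growth} now yields
\[
\|\hmu-\mu_m-\bar X_N\|=\frac{\|\wh y-y_*\|}{\sqrt m}=O_P\Big(\frac{\eps_1+\eps_2}{\sqrt m}+\sqrt{\frac{A_p\eps_1}m}+\sqrt{\frac{A_p\eps_2}m}\Big).
\]
The first term is $o(N^{-1/2})$, because $p>2$ and \eqref{eq:standing} holds. The second equals $(Nm^\kappa)^{-1/4}$. The third equals $N^{-1/2}A_p^{1/2}\log N$, which is $o(N^{-1/2})$ if $m\ge N^{1/4}$. If $m<N^{1/4}$, then eventually $\eps_2\le(mN)^{-1/2}\le\eps_1$, so the third term is at most the second. The last assertion of the theorem follows from Lyapunov's central limit theorem. \qed

\subsection{Laws with two triangles of minimal directions}

From now on $d\ge5$. For $x\in\R^d$ write $z_1=x_1+ix_2$ and $z_2=x_3+ix_4$. Let $\mathcal V_+$ be the three cube roots of unity in the $z_1$-plane, and $\mathcal V_-$ those in the $z_2$-plane, all viewed as unit vectors of $\R^d$. Put $\mathcal V=\mathcal V_+\cup\mathcal V_-$, and let $\sg(v)=\pm1$ for $v\in\mathcal V_\pm$. Let $\mathfrak G$ be the group generated by
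\begin{itemize}
\item the six symmetries of each triangle, acting on its own plane;
\item the exchange $(z_1,z_2,x_5)\mapsto(z_2,z_1,-x_5)$;
\item the sign changes of $x_6,\ldots,x_d$.
\end{itemize}
The only fixed point of $\mathfrak G$ is $0$. The group is transitive on $\mathcal V$, and an element that sends $e_1$ to $v$ sends $e_5$ to $\sg(v)e_5$. The stabilizer of $e_1$ fixes exactly the span of $e_1$ and $e_5$.

The cubic form $T(x)=\operatorname{Re}(z_1^3+z_2^3)$ is invariant. On the unit sphere $T\le|z_1|^3+|z_2|^3\le1$, and $T=1$ exactly on $\mathcal V$. Near $e_1$, in the chart $h=(u_2,\ldots,u_d)$,
\begin{equation}\label{eq:hessT}
T(u)=1-\frac92u_2^2-\frac32\sum_{j\ge3}u_j^2+O(\|h\|^3).
\end{equation}

For a $\mathfrak G$-invariant law with $k:=K(e_1)>0$, define
\[
\eps=\frac{\sqrt{M_6}}{k\sqrt N},\qquad
\theta=-\frac{6\sqrt m}{k\varphi(0)}\,\frac{\partial G}{\partial u_5}(e_1,0),
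\]
\[
g(x)=\frac14\operatorname{Re}(z_1^3-z_2^3)-\frac{3k}4\big(|z_1|^2-|z_2|^2\big).
\]
The number $\eps$ measures the relative sampling error of the skewness. The \emph{tilt} $\theta$ measures how far the minimal directions lean towards $\pm e_5$. The exchange reverses the sign of $g$, so $Pg=0$. Differentiating \eqref{eq:inv}, we get
\begin{equation}\label{eq:theta}
\theta=-\frac{3m}{\pi k\varphi(0)}\operatorname{Re}\int_\R\chi(te_1)^{m-1}\,\E\big[X^{(5)}e^{itX^{(1)}/\sqrt m}\big]\,dt .
\end{equation}
Both lower bounds follow from the next result.

\begin{proposition}\label{prop}
Consider a sequence of $\mathfrak G$-invariant laws in $\mathcal P_d(p,L)$ with $M_8<\infty$. Assume \eqref{eq:standing} and the following conditions:
\begin{enumerate}
\item[(A1)] $M_8=o(mM_6)$ and $k\asymp M_3$;
\item[(A2)] $m^2+M_6=o(Nk^2)$ and $m^3\log^4N=o(NM_6)$;
\item[(A3)] $K/k\to T$, and $\theta>0$ for large $N$.
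\end{enumerate}
Then
\[
\Delta_N=\clip\Big(-\frac{P_Ng}{4m\theta};\ \frac{k\theta}{6m}\Big)+o_P\Big(\frac km\cdot\frac{\eps}{\theta+\sqrt\eps}\Big).
\]
\end{proposition}

\begin{proof}
The map $j\mapsto M_j$ is log-convex and $M_2=d$. With (A1), this gives
\begin{equation}\label{eq:moments}
\frac{M_3}{d}\le\frac{M_4}{M_3}\le\sqrt{\frac{M_8}{M_6}}=o(\sqrt m),\qquad M_3\sqrt{M_4}\le d\sqrt{M_6}.
\end{equation}
Put $A=k/(6\sqrt m)$. Then $A\to0$, the right-hand side of \eqref{eq:edge} is $o(A)$, and $\|G-\bar\Phi\|_*\le CA$. In particular, (A1) alone implies
\begin{equation}\label{eq:tilt}
\theta=\partial_5K(e_1)/k+o(1).
\end{equation}
By (A2), $\eps\to0$ and $\sqrt{m/N}=o(A)$. Define
\[
\Lambda(u,\eta)=\frac{\frac12-G(u,A\ip u\eta)}{A\varphi(0)},\qquad
\wh\Lambda(u,\eta)=\frac{\frac12-\wh G(u,\ip u{A\eta+\sqrt m\bar X_N})}{A\varphi(0)} .
\]
The vector $\wh\eta=\wh y/A$ minimizes $\wh\Psi(\eta)=\sup_u\wh\Lambda(u,\eta)$, and $\Delta_N=k\wh\eta_5/(6m)$. By \eqref{eq:local}, $\wh\eta=O_P(1)$. By \eqref{eq:edge} and (A3),
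\begin{equation}\label{eq:C2}
\Lambda(u,\eta)\to T(u)+\ip u\eta\quad\text{in $C^2$, for $u\in S^{d-1}$ and $\eta$ in any bounded set.}
\end{equation}

\medskip\noindent\emph{Step 1: the noise.} Taylor's formula gives
\[
f_{u,s}=a(G_s-\wt G_s)+\frac{a^2}2\wt G_{ss}-\frac{a^3}6\wt G_{sss}+\rho'_{u,s},
\]
where $\rho'_{u,s}$ and its gradient in $(u,s)$ are bounded by $Cb^4$. By Lemma~\ref{lem:max}, $\rho'$ contributes $O_P(\sqrt{M_8/N}/m)$ to $E_N$. This is $o_P(A\eps)$, because $6A\eps=\sqrt{M_6/(mN)}$. For $s=A\ip u\eta$ with $\eta$ bounded, \eqref{eq:edge} and \eqref{eq:GGt} give
\begin{gather*}
G_s-\wt G_s=\frac{\varphi(0)+o(1)}{2m},\qquad \wt G_{sss}=\varphi(0)+o(1),\\
\wt G_{ss}=\frac{\varphi(0)K(u)}{2\sqrt m}+O(A\|\eta\|)+o(A).
\end{gather*}
Moreover, $\sup_u|(P_N-P)\ip u\cdot^j|=O_P(\sqrt{M_{2j}/N})$ for $j\le3$. The remainder in Lemma~\ref{lem:lin}(a) is $o_P(A\eps)$, by (A2). Using \eqref{eq:moments} for the quadratic term, we obtain
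\begin{equation}\label{eq:noise}
\wh\Lambda(u,\eta)=\Lambda(u,\eta)+\eps\big[W(u)+\|\eta\|O_P(1)+o_P(1)\big]
\end{equation}
uniformly in $u$ and bounded $\eta$, where
\[
W(u)=\sqrt{N/M_6}\,(P_N-P)\psi_u,\qquad \psi_u(x)=\ip ux^3-3\ip ux-\tfrac32K(u)\ip ux^2 .
\]
The function $W$ is a polynomial in $u$ of degree at most five, with $O_P(1)$ coefficients.

By invariance, $y_*=0$. From \eqref{eq:noise} we get $D(0)-D(A\wh\eta)=O_P(A\eps)$. Lemma~\ref{lem:growth} then gives $\wh\eta=O_P(\sqrt\eps)$.

\medskip\noindent\emph{Step 2: the six local maxima.} Take caps of a small fixed radius around the points $v\in\mathcal V$. Let $\Psi_v(\eta)$ be the maximum of $\Lambda(\cdot,\eta)$ over the cap around $v$. By \eqref{eq:hessT} and \eqref{eq:C2}, for large $N$ and small $\eta$, the function $\Lambda(\cdot,\eta)$ is uniformly strongly concave in the chart $h$ on the cap around $e_1$. Its maximizer is therefore unique, and it tends to $e_1$ as $N\to\infty$ and $\eta\to0$. By the implicit function theorem $\Psi_{e_1}$ is $C^2$, and
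\[
\nabla\Psi_{e_1}=\Lambda_\eta,\qquad \nabla^2\Psi_{e_1}=\Lambda_{\eta\eta}-\Lambda_{\eta h}\Lambda_{hh}^{-1}\Lambda_{h\eta},
\]
with the right-hand sides evaluated at the maximizer. As $N\to\infty$ and $\eta\to0$, this Hessian tends to $\operatorname{diag}(0,\frac19,\frac13,\ldots,\frac13)$.

Let $u^*$ be the maximizer for $\eta=0$. It is fixed by the stabilizer of $e_1$, so it lies on the great circle through $e_1$ and $e_5$. Along this circle, $\Lambda(\cdot,0)$ has derivative $\theta$ at $e_1$, and second derivative $-3+o(1)$ between $e_1$ and $u^*$. Hence $u_5^*=(1+o(1))\theta/3$. It follows that
\[
\nabla\Psi_{e_1}(0)=-\frac{G_s(u^*,0)}{\varphi(0)}\,u^*=\lambda e_1+\frac{\theta'}3e_5,\qquad\text{where }\lambda\to1,\ \ \theta'/\theta\to1 .
\]
By invariance, $\Psi_v(0)=\Psi_{e_1}(0)$ and $\nabla\Psi_v(0)=\lambda v+\sg(v)\theta'e_5/3$ for all $v\in\mathcal V$. These two identities are exact.

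\medskip\noindent\emph{Step 3: reduction to one variable.} Let $\|\eta\|\le C\sqrt\eps$, with $C$ arbitrary but fixed. Then $\wh\Lambda(\cdot,\eta)\to T$ uniformly, in probability. So with probability tending to one, the supremum defining $\wh\Psi$ can be restricted to caps of any fixed radius $t>0$. On each such cap $W$ oscillates by at most $t\,O_P(1)$. Since $t$ is arbitrary, \eqref{eq:noise} gives $\wh\Psi(\eta)=\max_v[\Psi_v(\eta)+\eps W(v)]+o_P(\eps)$. Write $\eta'=(\eta_1,\ldots,\eta_4)$. By Step~2, uniformly in $\|\eta\|\le C\sqrt\eps$,
\begin{multline}\label{eq:Psi}
\wh\Psi(\eta)=\Psi_{e_1}(0)+\max_{v\in\mathcal V}\Big[\lambda\ip v\eta+\sg(v)\frac{\theta'\eta_5}3+\eps W(v)\Big]\\
+\frac16\sum_{j\ge5}\eta_j^2+O(\|\eta'\|^2)+o_P(\eps).
\end{multline}
The maximum over $\mathcal V$ is at least the average of the maxima over the two triangles. In that average the terms with $\theta'$ cancel, and it is at least $\lambda\|\eta'\|/4-O_P(\eps)$. Thus $\wh\Psi(\wh\eta)\le\wh\Psi(0)$ implies $\wh\eta'=O_P(\eps)$.

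Let $W_\pm$ be the average of $W$ over $\mathcal V_\pm$. The averages of $\ip vx$, $\ip vx^2$ and $\ip vx^3$ over $\mathcal V_+$ are $0$, $|z_1|^2/2$ and $\operatorname{Re}(z_1^3)/4$, and similarly for $\mathcal V_-$. Therefore $\eps(W_+-W_-)=P_Ng/k$. Also,
\[
\max_{v\in\mathcal V_\pm}\big[\lambda\ip v\eta+\eps W(v)\big]\ge\eps W_\pm .
\]
Equality holds for both signs at some $\eta'=O_P(\eps)$, because every function on a triangle with zero sum is linear. Define
\[
x_0=-\frac{3P_Ng}{2k\theta'}=O_P\Big(\frac\eps\theta\Big),\qquad Q(x)=\frac{x^2}6+\frac{\theta'}3|x-x_0| .
\]
The minimizer of $Q$ is $x_*=\clip(x_0;\theta')$. It satisfies
\begin{equation}\label{eq:xstar}
|x_*|=|x_0|\wedge\theta'=O_P\big(\eps/(\theta+\sqrt\eps)\big).
\end{equation}
Put $c_N=\Psi_{e_1}(0)+\eps(W_++W_-)/2$. By \eqref{eq:Psi}, $\wh\Psi(\wh\eta)\ge c_N+Q(\wh\eta_5)+o_P(\eps)$. At the point $(\eta',x_*,0,\ldots,0)$, with $\eta'$ chosen to give equality above, $\wh\Psi$ equals $c_N+Q(x_*)+o_P(\eps)$. Hence $Q(\wh\eta_5)-Q(x_*)=o_P(\eps)$.

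\medskip\noindent\emph{Step 4: conclusion.} For every real $x$,
\[
Q(x)-Q(x_*)\ge\frac{(x-x_*)^2}6+\frac{\theta'-|x_*|}3\,|x-x_*| .
\]
Passing to subsequences, we may assume that $\theta^2=O(\eps)$ or that $\theta^2\gg\eps$. In the first case the quadratic term gives $\wh\eta_5-x_*=o_P(\sqrt\eps)$. In the second, $x_*=o_P(\theta)$, and the linear term gives $\wh\eta_5-x_*=o_P(\eps/\theta)$. In both cases $\wh\eta_5=x_*+o_P(\eps/(\theta+\sqrt\eps))$. Replacing $\theta'$ by $\theta$ changes $x_*$ by a factor $1+o(1)$, which is negligible by \eqref{eq:xstar}. Multiplication by $k/(6m)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}

Let $c_r=(-1)^r2^{r+1}(r+1)!/6$, and consider the $\mathfrak G$-invariant form
\[
T_r(x)=(2r+3)\,c_r\,x_5\big(|z_1|^{2r+2}-|z_2|^{2r+2}\big).
\]
Monomials are linearly independent on the unit ball. So any finite list of moments is realized by a smooth real function supported in the ball. Choose such functions $q_1,q_2$ with
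\[
\int\ip ux^jq_1(x)\,dx=T(u)I\{j=3\},\qquad \int\ip ux^jq_2(x)\,dx=T_r(u)I\{j=2r+3\}
\]
for all $u$ and $0\le j\le2r+3$. After averaging over $\mathfrak G$, both functions are invariant.

Let $\varphi_d$ be the standard normal density on $\R^d$. For $\vartheta\in(0,1]$ and small $k>0$, let $P$ have the density
\[
\varphi_d+k(q_1+\vartheta q_2).
\]
It is positive and log-concave once $k$ is small enough, uniformly in $\vartheta$. The law is centered, isotropic and invariant, and $K=kT$. Its characteristic function decays faster than any power, so for every $p$ it belongs to some $\mathcal P_d(p,L)$.

Differentiating the moment identities in $u_5$ at $u=e_1$ gives
\[
\E X^{(5)}(X^{(1)})^j=0\quad(j<2r+2),\qquad \E X^{(5)}(X^{(1)})^{2r+2}=k\vartheta c_r .
\]
Consequently $m^{r+1}\E[X^{(5)}e^{itX^{(1)}/\sqrt m}]$ is bounded by $C|t|^{2r+2}$ and converges to $k\vartheta c_r(it)^{2r+2}/(2r+2)!$. We also have
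\[
\frac1{2\pi}\int_\R\frac{t^{2r+2}}{(2r+2)!}\,e^{-t^2/2}\,dt=\frac{\varphi(0)}{2^{r+1}(r+1)!}.
\]
By \eqref{eq:prod}, dominated convergence applies in \eqref{eq:theta}. It yields
\[
\theta=(1+o(1))\,\vartheta m^{-r}.
\]
Thus (A1)--(A3) hold when $m\to\infty$ and $m=O(N^{1/4})$, and $\eps\asymp N^{-1/2}$.

Put $\tau^2=Pg^2$ and $\xi_N=-\sqrt NP_Ng/\tau$. Proposition~\ref{prop} gives the stated expansion with $\sigma=\tau/(4\vartheta)$ and $c_0=k\vartheta/6$. As $k\to0$ we have $\tau^2\to3$, uniformly in $\vartheta$, so $\sigma\ge\sigma_0$ for small $k$ and $\vartheta$.

Finally, the moments of $P$ of degree at most four are unchanged by $x_5\mapsto-x_5$. Hence $\E X^{(5)}g(X)=0$, and the central limit theorem gives the joint convergence to $(Z,\xi)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\emph{Part (a).} Since $\kappa>1$, condition \eqref{eq:standing} holds. Choose $\ell=\ell_N\to0$ with $\ell\ge1/\log m$ and $\ell^3\ge\omega_N$. Put $R=\ell\sqrt m$ if $p<6$, and $R=1$ if $p\ge6$. We only need to consider large $N$.

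Let $V$ be uniform on $\mathcal V$. Let $\nu=R$ with probability $R^{-p}$, and $\nu=1$ otherwise. Let $Z_d$ be standard normal in $\R^d$. Take these three independent, and for $|\beta|\le1/2$ define
\begin{equation}\label{eq:array}
Y=\nu\big(V+\beta\sg(V)e_5\big),\qquad X=Y+(I_d-\cov Y)^{1/2}Z_d .
\end{equation}
Since $\E\nu^2\le\E\nu^p\le2$, we have $\cov Y\preceq I_d/2$. The characteristic function of $X$ is therefore bounded by $e^{-\|w\|^2/4}$. The law of $X$ is invariant and lies in $\mathcal P_d(p,L)$, with $L$ depending only on $d$ and $p$. Direct computation gives, for each fixed $j$,
\[
k=\frac{\E\nu^3}8\asymp R^{(3-p)_+},\quad M_j\asymp R^{(j-p)_+},\quad
\frac{K(x)}k=T(x)+6\beta x_5\big(|z_1|^2-|z_2|^2\big).
\]
So (A1) holds uniformly in $\beta$. Moreover,
\[
\frac{m^2+M_6}{k^2}\le Cm^{(p\wedge3)-1}\log^2m,\qquad \frac{m^3}{M_6}\le Cm^{(p\wedge6)/2}\log^4m .
\]
Both exponents of $m$ are strictly smaller than $\kappa$. Both quantities are therefore $O(N^{1-c})$. This proves (A2), and shows that $\eps=O(N^{-c})$.

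We now choose $\beta$. The number $\eps_0=R^{(6-p)_+/2}/(k\sqrt N)$ does not depend on $\beta$. It satisfies $\eps_0\asymp\eps$ and $\sqrt{\eps_0}/\ell\to0$. By \eqref{eq:theta}, the tilt is a continuous function of $\beta$. By \eqref{eq:tilt}, it equals $6\beta+o(1)$, uniformly in $\beta$. The intermediate value theorem gives $\beta=\beta_N\to0$ for which
\[
\theta=\sqrt{\eps_0}/\ell
\]
exactly. This defines $P^{(N)}$, and (A3) holds.

Next we check that $Pg^2\asymp M_6$ and that $P_Ng$ is asymptotically normal. The bound $Pg^2\le CM_6$ follows from \eqref{eq:moments}. If $p\ge6$, all moments of $X$ converge to those of a law with a density, so $Pg^2$ has a positive limit and $Pg^4$ is bounded. If $p<6$, then $R\to\infty$ and $k=o(R)$. Conditionally on $\nu=R$, we then have $|g(X)|/R^3\to1/4$ in probability, so $Pg^2\ge cR^{6-p}$. Also $Pg^4\le CR^{12-p}$, and
\[
\frac{Pg^4}{N(Pg^2)^2}\le\frac{CR^p}N\le\frac{Cm^{p/2}}N\to0 .
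\]
In both cases Lyapunov's theorem gives $\sqrt{N/Pg^2}\,P_Ng\xrightarrow{d}\mathcal N(0,1)$.

Since $\theta^2\gg\eps$, the clipping in Proposition~\ref{prop} is inactive with probability tending to one. Therefore $\Delta_N/\delta_N\xrightarrow{d}\mathcal N(0,1)$, where
\[
\delta_N=\frac{\sqrt{Pg^2}}{4m\theta\sqrt N}\asymp\frac{k\eps}{m\theta}\asymp\frac{\ell\,(k\sqrt{M_6})^{1/2}}{mN^{1/4}}\asymp\ell^{\,3-\kappa/2}(Nm^\kappa)^{-1/4}.
\]
In the last step we used $k\sqrt{M_6}\asymp R^{4-\kappa}$. As $\ell^{\,3-\kappa/2}\gg\ell^3\ge\omega_N$, this proves (a).

\medskip\noindent\emph{Part (b).} Take $\omega_N=(m^\kappa/N)^{1/4}$. Then $\delta_N\gg N^{-1/2}$, so $\ip{\hmu}{e_5}/\delta_N\xrightarrow{d}\mathcal N(0,1)$. This implies \eqref{eq:nontight}.

\medskip\noindent\emph{Part (c).} We first show that for $p<3$ the construction can be added to a given law. Let $Y_0$ be a fixed bounded, $\mathfrak G$-invariant random vector with $\cov Y_0\prec I_d/2$, and fix $t\in(0,1]$. In \eqref{eq:array}, let $Y$ equal $R(V+\beta\sg(V)e_5)$ with probability $tR^{-p}$, and let it have the law of $Y_0$ otherwise.

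Because $p<3$, the rare values dominate every moment of order at least three. Thus $k\sim tR^{3-p}/8$ and $M_j\asymp R^{j-p}$ for $j\ge3$, and the formula for $K/k$ holds up to $o(1)$, uniformly in $\beta$. Because $p>2$, we have $\cov Y\to\cov Y_0$. The proofs of (a) and (b) therefore apply unchanged, with constants depending on $t$ and $Y_0$, and give \eqref{eq:nontight}. Furthermore, $\E\|Y\|^p\le\E\|Y_0\|^p+2t$. As $N\to\infty$, the law of $X$ converges in total variation to that of $Y_0+(I_d-\cov Y_0)^{1/2}Z_d$.

Now start from $Y_0=0$, $N_0=1$ and $Q_0=\mathcal N(0,I_d)$. At stage $j\ge1$, apply this construction to $Y_{j-1}$ with $t=2^{-j}$. For a sufficiently large $N_j>N_{j-1}$ we obtain a bounded invariant $Y_j$ with $\cov Y_j\prec I_d/2$, and a law $Q_j$ of $X$, such that
\[
d_{TV}(Q_j,Q_{j-1})\le\frac{2^{-j}}{N_{j-1}},\qquad
\sup_zQ_j^{\otimes N_j}\big(\sqrt{N_j}\,\|\wh\mu_{N_j,m(N_j)}-z\|\le j\big)\le\frac1j .
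\]
Since $\E\|Y_j\|^p\le2$, all the laws $Q_j$ lie in one class $\mathcal P_d(p,L)$ with $L=L(d,p)$. They converge in total variation to a $\mathfrak G$-invariant law $P$. By Fatou's lemma and uniform integrability of $\|X\|^2$, this law lies in the same class.

Finally, $d_{TV}(P,Q_j)\le2^{-j}/N_j$. Under $P^{\otimes N_j}$, the supremum in the last display is therefore at most $1/j+2^{-j}$. This is \eqref{eq:nontight} along the subsequence $(N_j)$. \qed

\end{document}
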